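# How Many Leaves Does a Paradox Need? Lower Bounds for Displaying Simpson's Paradox with Three or More Outcome Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shmueli and Yahav use classification trees to merge confounder values into a few groups that display Simpson's paradox. We ask how few groups any method can guarantee. We consider population distributions with a binary cause whose odds vary by a bounded factor, and an ordered outcome whose tail probabilities are all reversed by at least δ in every stratum. For two outcome classes we find the exact worst-case number of groups. It has order $\delta^{-1/2}$, whereas the X-terminal tree with the Gini index can need order $1/\delta$. Our main result is that the square-root rate is unattainable with more classes. We construct three-class paradoxes in which every group that reverses both tail probabilities holds only an $O(\delta^{0.511})$ fraction of the population. With $q+1$ classes the exponent rises to $1-O(q^{-1/3})$. Conversely, if the confounder is continuous and groups may be arbitrary measurable sets, then $O(\delta^{-(q+1)/(q+3)})$ groups always suffice.

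## 1. Simpson's Paradox and the size of its display

A decision maker who is told that an aggregate comparison is misleading will want to see the subgroups in which it reverses. The finest subgroups are usually too numerous to read, so they must be merged. Merging brings back some confounding, and with it the aggregate direction. *How far can the data be aggregated before the reversal disappears?*

Shmueli and Yahav (2014) let a tree do the merging. For binary variables, they prove that Simpson's paradox makes the confounder $Z$ at least as good a split as the cause $X$. For richer data they introduce the X-terminal tree, which stops each branch at its first split on $X$. They propose using its splits to bin numerical confounders and to group the categories of nominal ones. They do not ask how many groups this takes, or whether another rule could use fewer.

The literature on subclassification studies the bias left by a given type of grouping. Cochran (1968) examined intervals of one covariate, Rosenbaum and Rubin (1984) intervals of the propensity score, and Leacy and Stuart (2014) the joint use of propensity and prognostic scores. Cornfield-type inequalities (Ding and VanderWeele, 2014, 2016) bound the bias when all strata are pooled. Teng and Lin (2026) seek small trees for Simpson's paradox by splitting on covariate balance. We know of no published lower bound that covers all groupings for a multi-class outcome.

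Our subject is that lower bound. Table 1 summarizes the results when the reversal has size at least $\delta$ in every stratum and must be visible, for every tail probability of the outcome, in every group. With two classes, the tree's worst case can be improved quadratically. With three ordered classes, no method attains that rate. As classes are added, the best possible exponent tends to 1.

TABLE 1. *Order of the worst-case number of groups as $\delta\to0$, for a binary cause whose odds vary by a bounded factor. Starred bounds assume a continuous confounder, or strata that may be shared between groups.*

| Classes | Method | Necessary | Sufficient |
|---|---|---|---|
| 2 | X-terminal tree (Gini) | $\delta^{-1}$ | |
| 2 | best grouping | $\delta^{-1/2}$ | $\delta^{-1/2}$ |
| 3 | best grouping | $\delta^{-0.511}$ | $\delta^{-3/5}$ (\*) |
| $q+1$ | best grouping | $\delta^{-1+O(q^{-1/3})}$ | $\delta^{-1+2/(q+3)}$ (\*) |

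Section 2 defines the problem. Section 3 settles the two-class case, which serves as a benchmark. Section 4 presents the main results and the examples behind them, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. Groupings and Residual Bias

### 2.1. Displaying a Reversal

Let $X\in\{0,1\}$, and let $Y$ take the ordered classes $0,1,\dots,q$. The confounder $Z$ may be a vector, and we call its values *strata*. Write

$$o(z)=\frac{P(X=1\mid Z=z)}{P(X=0\mid Z=z)},\qquad m_j(z)=P(Y\ge j\mid X=0,Z=z).$$

**Definition 1:** Let $0<\delta<1$ and $0<L<\infty$. A *$(\delta,L)$-model* is a joint distribution in which $\log o$ takes values in an interval of length $L$, and

$$P(Y\ge j\mid X=1,Z=z)\le m_j(z)-\delta\quad\text{for all } z \text{ and } j=1,\dots,q. \tag{1}$$

It is a *Simpson's paradox* if, in addition, $P(Y\ge j\mid X=1)>P(Y\ge j\mid X=0)$ for all these $j$.

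**Definition 2:** A *group* $G$ is a measurable set of strata with positive probability. It is *reversed* if

$$P(Y\ge j\mid X=1,G)<P(Y\ge j\mid X=0,G)\quad\text{for } j=1,\dots,q.$$

A *display* is a partition of the strata into reversed groups.

The leaves of any tree that splits only on $Z$ form a partition into groups. Sometimes we also allow *shared strata*. A record with $Z=z$ then joins group $G$ with some probability $w_G(z)$, independently of $(X,Y)$. An ordinary group has $w_G\in\{0,1\}$.

### 2.2. The Bias Within a Group

Let $\mu$ be the law of $Z$ given $X=0$. Let $E_G$ and $\mathrm{Cov}_G$ refer to the probability measure proportional to $w_G\,\mu$. Within $G$, the law of $Z$ given $X=1$ has density $o/E_Go$ with respect to this measure. Hence

$$P(Y\ge j\mid X=1,G)-P(Y\ge j\mid X=0,G)\le B_G(m_j)-\delta,\qquad B_G(m)=\frac{\mathrm{Cov}_G(o,m)}{E_G\,o}. \tag{2}$$

Equality holds in (2) whenever it holds throughout (1).

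If $o$ varies by a factor below $1+\delta$ on $G$, then $B_G(m_j)<\delta$. Binning the odds therefore gives a display with $O(1/\delta)$ groups, for fixed $L$ and every $q$.

## 3. Displaying the Paradox: Two-Class Case

**Theorem 1:** *Let $q=1$, and do not allow shared strata. Every $(\delta,L)$-model has a display with at most $K$ groups if and only if*

$$\frac{\delta}{1-\delta}>\frac1K\tanh\frac{L}{4K}. \tag{3}$$

For fixed $L$, the worst-case number of groups is therefore asymptotic to $\frac12\sqrt{L/\delta}$. The groups in the proof are equal-width bins of the score $m_1+\alpha\log o$, for a suitable $\alpha>0$. The case $K=1$ is the classical $\tanh(L/4)$ bound associated with Birkhoff (1957).

The X-terminal tree chooses among splits on $Z$ using only the $Z$–$Y$ association. This can be costly.

**Theorem 2:** *Let $q=1$, and let $N\ge2$ be a power of two with $N<(1-2\delta)\sinh(L/2)/(2\delta)$. There is a Simpson's paradox, which is a $(\delta,L)$-model with $N$ strata, such that:*

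1. *the X-terminal tree grown with the Gini index isolates every stratum before splitting on $X$;*
2. *every node with two or more strata shows the aggregate direction;*
3. *a display with two groups exists.*

For illustration, suppose that $P(X=1\mid Z)$ lies between 20% and 80%, and that the reversal is at least one percentage point. Nine groups always suffice, and eight may not. The tree can need 64, however it is pruned. At a tenth of a percentage point, 27 groups suffice and the tree can need 512.

## 4. Multiple Classes: Ladders

With three classes, Theorem 1 gives $O(\delta^{-1/2})$ groups for each of the two tail probabilities separately. The next theorem shows that no grouping of that size can always serve both.

**Theorem 3:** *There is an absolute constant $C_0$ with the following property. Let $q\ge2$, $L>0$ and*

$$\gamma_q=\max\{0.511,\;1-C_0\,q^{-1/3}\}.$$

*There is a constant $C=C(q,L)$ such that, for every sufficiently small $\delta$, some $(\delta,L)$-model is a Simpson's paradox in which every reversed group has probability at most $C\delta^{\gamma_q}$. Every display of it therefore has at least $C^{-1}\delta^{-\gamma_q}$ groups. This holds even with shared strata, and $Z$ may be taken either categorical or continuous.*

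Thus no exponent below 1 works for all $q$. For each fixed $q$, however, the exponent 1 can be improved when strata are divisible.

**Theorem 4:** *Let $q\ge1$ and $L>0$. Suppose that shared strata are allowed, or that the law of $Z$ has no atoms. Then every $(\delta,L)$-model has a display with at most $C(q,L)\,\delta^{-(q+1)/(q+3)}$ groups.*

### 4.1. From Ladders to Paradoxes

Theorem 3 rests on a geometric object.

**Definition 3:** A *ladder* of dimension $n$, length $N$ and margin $\varepsilon$ is a sequence $(r_i,p_i,g_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, $i=1,\dots,N$, for which

$$A(i,i')=g_{i'}-g_i-p_i\cdot(r_{i'}-r_i)$$

is at least $\varepsilon$ when $i'>i$, and at most $-\varepsilon$ when $i'<i$.

In words, the hyperplane with slope $p_i$ through the point $(r_i,g_i)$ has all earlier points below it and all later points above it.

**Lemma 1:** *Suppose that a ladder has dimension $q-1$, length $N\ge2$, margin $\varepsilon\le1$, and all coordinates at most $H$ in absolute value, where $H\ge1$. There is $c=c(q,H,L)>0$ such that, whenever $\delta\le c\,\varepsilon/N$, some $(\delta,L)$-model with $N$ strata is a Simpson's paradox whose reversed groups all satisfy $\int w_G\,d\mu<2/N$.*

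When $q=1$, a bounded ladder is an increasing sequence of numbers, so $N=O(1/\varepsilon)$. This corresponds to the square-root rate. To do better we need much longer ladders, which we obtain by substituting a seed into itself.

**Lemma 2:** *Suppose that a ladder (the seed) has length $b\ge2$ and margin 1, with $|A(a,a')|\le D$ and $|p_a\cdot r_{a'}|\le R$ for all $a,a'$. Let $0<\lambda<1$ satisfy*

$$\kappa:=1-\frac{4R\lambda}{1-\lambda}-(D+1)\lambda^2>0. \tag{4}$$

*Then for every $k$ there is a ladder of the same dimension, with length $b^k$, margin $\kappa\lambda^{2k}$, and coordinates bounded independently of $k$.*

Together, the lemmas turn a seed into the exponent

$$\gamma=\frac{\log b}{\log(b/\lambda^2)}, \tag{5}$$

which exceeds $1/2$ exactly when $b\lambda^2>1$.

The rescaling used in Lemma 2 is that of Logunov and Zakharov (2025). Their point-line configurations keep $|A(i,i')|$ large but impose no order on the signs. The signs are essential here, so we need different seeds. A continuous relative of a ladder is a vertical curve in the Heisenberg group, and Antonelli and Young (2024) construct such curves with unexpectedly large dimension.

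### 4.2. Example 1: Three Classes

Define two nondecreasing integer sequences $S_a$ and $S'_a$ by Table 2, continuing them by adding 4 every six steps. Take 99 periods, so that $b=594$.

TABLE 2. *The first two periods of the three-class seed*

| $a$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $S_a$ | **0** | **1** | **2** | 3 | 3 | 3 | **4** | **5** | **6** | 7 | 7 | 7 |
| $S'_a$ | 0 | 0 | 0 | **1** | **2** | **3** | 4 | 4 | 4 | **5** | **6** | **7** |

Put $r_a=S_a-S'_a-1\in\{-1,0,1\}$ and $g_a=(S_a+S'_a)/2$. Let $p_a=-\frac12$ in the first half of each period, and $p_a=\frac12$ in the second half.

Then $A(a,a')=S_{a'}-S_a$ when $a$ is in a first half, and $A(a,a')=S'_{a'}-S'_a$ when it is in a second half. Each bold value occurs only once in its row, so this is a ladder of dimension 1 and margin 1. The gain comes from fitting six points into four units of height.

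Here $D=395$ and $R=\frac12$. Condition (4) holds for $\lambda=1/21$, because $\frac1{10}+\frac{396}{441}<1$. The exponent (5) is

$$\frac{\log594}{\log594+\log441}=0.5119\ldots$$

### 4.3. Example 2: Many Classes

This seed is the known low-rank approximation of the greater-than matrix (see Alon et al., 2013). We derive it for completeness.

Order the $b=2^s$ binary strings $a$ of length $s$ lexicographically. Take orthonormal vectors $\mathbf e_u$ indexed by the binary strings $u$ of lengths $1,\dots,s$, and put

$$U_a=\sum_{l=1}^s(1-2a_l)\,\mathbf e_{(a_1,\dots,a_{l-1},1-a_l)},\qquad V_a=\sum_{l=1}^s\mathbf e_{(a_1,\dots,a_l)}.$$

Both vectors have squared norm $s$. Only the first differing digit contributes to $U_a\cdot V_{a'}$, so this product is $1$, $0$ or $-1$ according as $a'>a$, $a'=a$ or $a'<a$.

The lemma of Johnson and Lindenstrauss (1984) states that, for any $M$ vectors and $0<\eta<1$, some linear map $\Pi$ into dimension $O(\eta^{-2}\log M)$ preserves their squared norms within factors $1\pm\eta$. Apply it to the vectors $U_a\pm V_{a'}$ with $\eta=1/(10s)$. The dimension is $O(s^3)$. By polarization, each product $U_a\cdot V_{a'}$ changes by at most $1/10$.

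Set $r_a=\Pi V_a$, $p_a=-2\Pi U_a$ and $g_a=0$. Then $A(a,a')$ is within $0.4$ of $2\,U_a\cdot V_{a'}$. This is a seed with $D=R=3$, and (4) holds for $\lambda=1/16$. Its exponent is $s/(s+8)$.

## 5. Discussion

The grouping step of Shmueli and Yahav can be improved substantially for a binary outcome. The improvement comes from using the $Z$–$X$ association as well as the $Z$–$Y$ association. For an ordered outcome, Theorem 3 limits what any improvement can achieve. It concerns every group separately, so it applies to every node of every tree, whatever the splitting criterion. It also applies to each tree of the forests that those authors suggest as a remedy.

Theorems 3 and 4 also hold when one grouping must serve $q$ separate binary outcomes, as might be wanted in their e-government study. The indicators of $Y\ge j$ supply the lower bound, and the proof of Theorem 4 never uses the ordering of the $m_j$.

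All results concern population distributions and leave sampling error aside. The groups in Theorems 1 and 4 need not be intervals of the original covariates, and Theorem 4 is an existence result. Whether the reversed direction is the causal one still depends on causal assumptions.

We have not determined the exact exponent for any $q\ge2$. For a continuous confounder and three classes it lies between $0.511$ and $0.6$. For large $q$, its distance from 1 lies between $2/(q+3)$ and $O(q^{-1/3})$. We also do not know whether Theorem 4 holds for $q\ge2$ when categorical strata cannot be shared.

## Appendix: Proofs

### A.1. Two Classes: Theorem 1

**Proof objective:** put $\ell=L/K$, $u=(1-\delta)/K$ and $\tau=\tanh(\ell/4)$, so that (3) reads $u\tau<\delta$. We show that $K$ groups can always keep each bias at most $u\tau$, and that no smaller bound is possible.

*Sufficiency.* Let $\Phi(V)=4V\operatorname{artanh}V$, a convex function on $[0,1)$. If $P$ and $Q$ are mutually absolutely continuous laws at total variation distance $V$, then

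$$\int\log\frac{dP}{dQ}\,d(P-Q)\ge\Phi(V). \tag{6}$$

This inequality is known (see Gilardoni, 2006). To verify it, reduce to the event $\{dP/dQ>1\}$ and its complement by the log-sum inequality. The left side becomes $V\int dt/(t(1-t))$, taken over an interval of length $V$. It is smallest when the interval is centered at $1/2$, and then equals $\Phi(V)$.

Let $\alpha=u(1-\tau^2)/(4\tau)$ and $W=u+\alpha\ell$. Then $W=\alpha\Phi'(\tau)$ and $\Phi(\tau)=\ell\tau$. By (1), $m_1\in[\delta,1]$. The score $m_1+\alpha\log o$ therefore lies in an interval of length $KW$. Cut this interval into $K$ equal bins, and attach any bin of probability zero to another bin.

Within a bin $G$, let $P$ and $Q$ be the laws of $Z$ given $X=1$ and $X=0$. The means of the score under these laws differ by at most $WV$. Also, $\log o$ equals $\log(dP/dQ)$ plus a constant. By (6),

$$B_G(m_1)\le WV-\alpha\Phi(V)\le W\tau-\alpha\Phi(\tau)=u\tau.$$

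The second inequality holds because the middle expression is concave in $V$ and stationary at $\tau$. By (2), every bin is reversed.

*Necessity.* Take strata $i=0,\dots,K$. Let $P(X=1,Z=i)$ and $P(X=0,Z=i)$ be a common multiple of $e^{i\ell/2}$ and $e^{-i\ell/2}$, respectively. Let $m_1(i)=\delta+iu$, with equality in (1).

For a group of $n\ge2$ strata, summing over its pairs $i<i'$ gives

$$B_G(m_1)=u\,\frac{\sum 2(i'-i)\sinh((i'-i)\ell/2)}{n+\sum2\cosh((i'-i)\ell/2)}.$$

The number $n$ is at most twice the number of pairs, and $\sinh x/(1+\cosh x)=\tanh(x/2)$. Hence $B_G(m_1)\ge u\tau$. If (3) fails, no such group is reversed, so a display needs $K+1$ groups. For $K\ge2$ the inequality is strict for the whole population, so the example is a Simpson's paradox. ∎

### A.2. The X-Terminal Tree: Theorem 2

**Proof objective:** we place all the confounding in the binary digit of $Z$ that the tree examines last.

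Let $Z$ be uniform on $\{0,\dots,N-1\}$, and put $u=(1-2\delta)/N$ and $\tau=\tanh(L/4)$. Let $e_i=P(X=1\mid Z=i)$ equal $(1+\tau)/2$ for odd $i$ and $(1-\tau)/2$ for even $i$. The log odds are then $\pm L/2$. Set

$$P(Y=1\mid X=x,Z=i)=\delta+iu-\delta(x-e_i)\in[0,1].$$

This is a $(\delta,L)$-model with $P(Y=1\mid Z=i)=\delta+iu$.

Consider a dyadic block of $n\ge2$ consecutive strata. In it, $P(X=1)=\frac12$ and

$$\mathrm{Cov}(X,Y)=u\,\mathrm{Cov}(e_Z,Z)-\delta\,E[e_Z(1-e_Z)]=\tfrac14\{u\tau-\delta(1-\tau^2)\}.$$

The difference between the outcome rates for $X=1$ and $X=0$ is thus $\Delta=u\tau-\delta(1-\tau^2)$. Since $2\tau/(1-\tau^2)=\sinh(L/2)$, the assumption on $N$ gives $0<\Delta<u$.

The Gini gain of a split is $2\pi(1-\pi)d^2$, where $\pi$ is the share of one child and $d$ is the difference between the children's rates. Splitting on $X$ gains $\Delta^2/2<u^2/2$. For a split on $Z$ we have $|d|\le nu/2$, with equality exactly for threshold splits. The unique best split on $Z$ therefore bisects the block, and it gains $n^2u^2/8\ge u^2/2$.

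So the tree bisects until single strata remain, and every block on the way has $\Delta>0$. Finally, $o$ is constant on the odd strata and on the even strata. By (2), these two groups form a display. ∎

### A.3. The Lower Bound: Lemmas 1 and 2, and Theorem 3

**Proof objective:** we order the strata along a ladder, with increasing odds of $X=1$. In any group, the hyperplane at the group's mean position identifies an average of the tail probabilities that has large bias.

**Proof of Lemma 1:** Let $M=2qH$, write $r_{ij}$ for coordinate $j$ of $r_i$, and define

$$f_j(i)=g_i+Mr_{ij}+Ti/N\quad(j<q),\qquad f_q(i)=g_i-M\sum_{j<q}r_{ij}+Ti/N.$$

Under the uniform law on $\{1,\dots,N\}$, the variance of $i/N$ is at least $1/16$. We can therefore choose $T=T(q,H)>0$ so that $\mathrm{Cov}(i/N,f_j)\ge1$ for all $j$. Choose $H'=H'(q,H)\ge1$ with $|f_j|\le H'$, and put

$$\eta=\frac1{4(q+1)H'},\qquad c=\frac{\eta\,(1-e^{-L})}{8}.$$

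Let $\mu$ be uniform, impose equality in (1), and set

$$o(i)=1+(e^L-1)\frac iN,\qquad m_j(i)=1-\frac j{q+1}+\eta f_j(i).$$

Then $1>m_1>\dots>m_q>\delta$ and $1\le o\le e^L$, so this is a valid $(\delta,L)$-model. For the whole population, the bias of each $m_j$ is at least $\eta(1-e^{-L})>\delta$. The model is therefore a Simpson's paradox.

Now let $G$ be any group, possibly with shared strata. Put $\bar\imath=E_G\,i$ and $t=\lfloor\bar\imath\rfloor$. Define

$$v_q=\frac1q\Big(1+\frac1M\sum_{j<q}p_{tj}\Big),\qquad v_j=v_q-\frac{p_{tj}}M\quad(j<q).$$

These weights sum to 1. They are nonnegative because $v_q\ge1/(2q)\ge|p_{tj}|/M$.

The function $F=\sum_jv_jf_j$ satisfies $F(i)=g_i-p_t\cdot r_i+Ti/N$. Hence

$$F(i)-F(t)-\varepsilon/2=A(t,i)+T(i-t)/N-\varepsilon/2.$$

This is at least $\varepsilon/2$ when $i>\bar\imath$, and at most $-\varepsilon/2$ when $i\le\bar\imath$. Multiplying by $i-\bar\imath$ and averaging gives $\mathrm{Cov}_G(i,F)\ge\frac\varepsilon2E_G|i-\bar\imath|$. Consequently

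$$\sum_jv_jB_G(m_j)\ge\frac{\eta(1-e^{-L})}{N}\cdot\frac\varepsilon2\,E_G|i-\bar\imath|\ge4\delta\,E_G|i-\bar\imath|.$$

If $G$ is reversed, the left side is less than $\delta$, so $E_G|i-\bar\imath|<1/4$. By Markov's inequality, more than half of the measure $w_G\mu$ then lies at distance less than $1/2$ from $\bar\imath$. At most one stratum lies there, and its $\mu$-mass is $1/N$. Hence $\int w_G\,d\mu<2/N$. ∎

**Proof of Lemma 2:** Index the new ladder by the words of length $k$ over $\{1,\dots,b\}$, in lexicographic order. Give the empty word the zero triple. For a letter $a$ followed by a word $w$, define

$$r_{aw}=r_a+\lambda r_w,\qquad p_{aw}=p_a+\lambda p_w,\qquad g_{aw}=g_a+\lambda\,p_a\cdot r_w+\lambda^2g_w.$$

Summing geometric series bounds all coordinates independently of $k$. It also shows that $|p_a\cdot r_w|$ and $|p_w\cdot r_a|$ are at most $R/(1-\lambda)$. Expanding the definition of $A$ gives

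$$A(aw,a'w')=A(a,a')+\lambda(p_{a'}-p_a)\cdot r_{w'}-\lambda\,p_w\cdot(r_{a'}-r_a)+\lambda^2A(w,w'). \tag{7}$$

We show by induction that words of length $k$ have $|A|\le D+1$ and margin $\kappa\lambda^{2k}$. This is trivial for $k=0$.

If $a=a'$, only the last term of (7) remains, and both claims follow from the induction hypothesis. If $a\ne a'$, the last three terms have total absolute value at most $1-\kappa$, by (4). So $A(aw,a'w')$ has the sign of $A(a,a')$, and its absolute value lies between $\kappa$ and $D+1$. ∎

**Proof of Theorem 3:** Take a seed of dimension at most $q-1$ satisfying (4), and pad it with zero coordinates to dimension $q-1$. For small $\delta$, let $k$ be the largest integer with $\delta\le c\kappa(\lambda^2/b)^k$. Lemmas 1 and 2 then apply with

$$N=b^k>b^{-1}(c\kappa/\delta)^{\gamma},$$

where $\gamma$ is given by (5). Since $o\le e^L$ in the construction, each reversed group has population probability at most $2(1+e^L)/N=O(\delta^\gamma)$.

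Example 1 gives $\gamma>0.511$ for every $q\ge2$. For all $q$ beyond an absolute constant, Example 2 fits in dimension $q-1$ with $s$ at least a constant multiple of $q^{1/3}$. It gives $\gamma\ge1-8/s$. A sufficiently large $C_0$ therefore covers every $q$.

For a continuous confounder, spread stratum $i$ uniformly over $(i-1,i]$. A measurable group then acts as a group with shared strata, which Lemma 1 covers. ∎

### A.4. The Upper Bound: Theorem 4

**Proof objective:** each candidate group guesses its own mean and its most biased direction. For any guesses, we assign the strata continuously to a small number of candidates. A fixed point then makes all guesses correct. Fixed points are used in a similar way in calibrated forecasting (Foster and Hart, 2021).

Write $m=(m_1,\dots,m_q)$. For a suitable constant $o_0>0$, we can write $o=o_0(1+e^Lt)$ with $t(z)\in[0,1)$. Let $h=\delta e^{-L}/4$. By (2), it suffices to find groups with

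$$\mathrm{Cov}_G(t,m_j)\le3h\quad\text{for all }j. \tag{8}$$

*Step 1: costs and penalties.* Let $J$ be the least integer with $2^{-J}\le h$. A *cell* of level $d\in\{0,\dots,J\}$ is a dyadic interval $I=[a_I,a_I+2^{-d})\subseteq[0,1)$.

Each cell names one candidate group, which may also receive strata with $t(z)\notin I$. Its parameters are a probability vector $v_I\in\mathbb R^q$ and a point $b_I\in[0,1]^q$. The cost of assigning $z$ to it is

$$c_I(z)=(t(z)-a_I)\;v_I\cdot(m(z)-b_I)\in[-1,1].$$

Put $h_d=h(1+d/J)$. We define penalties $\pi_I\ge0$ level by level, beginning with $\pi_{[0,1)}=0$. Let

$$s_d(z)=\min\{c_I(z)+\pi_I:\ I\text{ has level at most }d\}.$$

For a cell $I$ of level $d\ge1$, let

$$\beta_I=\sup\big(\{s_{d-1}(z):t(z)\in I\}\cup\{0\}\big),\qquad \pi_I=\frac{2J}{h}\,(h_d-\beta_I)_+.$$

By induction, all these quantities are continuous in the parameters, uniformly in $z$.

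Call a cell of level $d$ *active* if $d=0$ or $\beta_I>h_{d-1}$. An inactive cell has $\pi_I\ge2$.

Call a cell of level $d$ *unresolved* if some *witness* $z$ has $t(z)\in I$ and $s_d(z)>h_d$. The parent of every active cell of positive level is unresolved. An unresolved cell has no penalty, because for $d\ge1$ its witness gives $\beta_I\ge s_{d-1}(z)\ge s_d(z)>h_d$. Thus, if $I$ is unresolved and $z'$ is a witness of any cell of the same level $d$, then

$$c_I(z')\ge s_d(z')>h. \tag{9}$$

*Step 2: few cells are active.* No cell of level $J$ is unresolved, since its own witness would have cost at most $2^{-J}\le h$. Therefore $s_J\le2h$ everywhere.

Fix $d<J$ and put $\varepsilon=2^dh<1$. List the unresolved cells of level $d$ from left to right, with parameters $(v_i,b_i)$ and witnesses $z_i$. Write $x_i=m(z_i)$.

Applying (9) to a cell and its own witness gives $v_i\cdot(x_i-b_i)>\varepsilon$. An earlier witness lies to the left of the cell, so (9) also gives $v_i\cdot(x_k-b_i)<0$ for $k<i$. The Euclidean norm of $v_i$ is at most 1. Hence the unit vector $u_i=v_i/|v_i|$ satisfies

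$$u_i\cdot(x_i-x_k)>\varepsilon\quad\text{for all }k<i.$$

It follows that the cap

$$\{y:\ |y-x_i|\le1,\ u_i\cdot(y-x_i)\ge1-\varepsilon\}$$

misses the unit ball around every earlier $x_k$. These caps are therefore disjoint subsets of $[-1,2]^q$. Each contains a cone of height $\varepsilon$ and base radius $\sqrt\varepsilon$. Comparing volumes, there are at most $C_q\varepsilon^{-(q+1)/2}$ of them.

The number of active cells is thus at most

$$1+2\sum_{d<J}\min\{2^d,\ C_q(2^dh)^{-(q+1)/2}\}=O_q\big(h^{-(q+1)/(q+3)}\big). \tag{10}$$

The last step sums two geometric series, divided where $2^d=h^{-(q+1)/(q+3)}$.

*Step 3: the assignment.* Let $w_I(z)$ be proportional to $(3h-c_I(z)-\pi_I)_+$, with $\sum_Iw_I(z)=1$. Since $s_J\le2h$, the normalizing sum is at least $h$. The weights are therefore continuous in the parameters, uniformly in $z$. If $w_I(z)>0$, then $c_I(z)<3h$, and $I$ is active because $3h<1$.

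*Step 4: the fixed point.* For given parameters, put

$$W_I=\int w_I\,d\mu,\qquad F_I=\int w_I\,(t-a_I)(m-b_I)\,d\mu\in\mathbb R^q.$$

Map the parameters to the set of all $(v'_I,b'_I)_I$ such that $v'_I$ maximizes $v\cdot F_I$ over probability vectors $v$, and $b'_I\in[0,1]^q$ satisfies $W_Ib'_I=\int w_I\,m\,d\mu$.

This correspondence maps a compact convex subset of Euclidean space into itself, has nonempty convex values, and has a closed graph. By Kakutani's theorem (1941), it has a fixed point.

At the fixed point, consider a group $G$ with weights $w_I$ and $W_I>0$. Then $b_I=E_Gm$, so $F_I/W_I$ is the vector of covariances $\mathrm{Cov}_G(t,m_j)$. Its largest coordinate equals

$$v_I\cdot F_I/W_I=E_G\,c_I\le3h.$$

This proves (8), and (10) bounds the number of groups.

*Step 5: removing shared strata.* The theorem of Dvoretzky, Wald and Wolfowitz (1951) states the following. Given finitely many finite atomless measures $\nu$, and finitely many measurable weights $w_I\ge0$ summing to 1, there is a measurable partition $(G_I)$ with $\nu(G_I)=\int w_I\,d\nu$ for every $\nu$ and $I$.

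If the law of $Z$ has no atoms, apply this to $\mu$, $t\mu$, and all the measures $m_j\mu$ and $tm_j\mu$. The resulting ordinary groups have the same masses and covariances as before. After attaching the null sets to any one group, they form the required display. ∎
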